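# On the Price of Privacy for Online Model Selection with Decentralized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online model selection with decentralized data has two goals: small regret and privacy. Li, Wu, Xu and King showed when the first goal requires collaboration, but gave no formal guarantee for the second. We determine the optimal regret under pure $\varepsilon$-differential privacy, up to logarithmic factors, for $M$ clients, $K$ hypothesis spaces, $T$ rounds and an oblivious adversary.

(i) Suppose that the selected hypotheses are published and each example is protected. Then model selection costs $\tilde O(M\sqrt T+1/\varepsilon)$. In particular, private prediction from experts has regret $\tilde O(\sqrt T+1/\varepsilon)$, which removes the term $T^{1/3}/\varepsilon^{2/3}$ from the best previous bound that we know.

(ii) Suppose that the entire data stream of each client is protected from an untrusted server, and that a client evaluates only $J$ spaces per round. Then the optimal regret, when sublinear, is $\tilde\Theta\big(M\sqrt{T+KT/(J(1+\varepsilon^2M))}\big)$. For constant $\varepsilon$ this is the non-private rate.

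Both results rest on one structural fact: an online learner can compete with the best of $K$ spaces while predicting with only polylogarithmically many of them during the whole game.

## 1 Introduction

Online model selection (OMS) asks a learner to predict almost as well as if it knew the best of $K$ hypothesis spaces $\mathcal F_1,\dots,\mathcal F_K$ [2]. Li, Wu, Xu and King [1] studied OMS with decentralized data (OMS-DecD), in which $M$ clients receive their own streams and communicate through a server. They set two goals: **G1**, small regret, and **G2**, protection of the clients' data.

Clients that never communicate reveal nothing. However, if each client evaluates only $J$ spaces per round, their total regret is $\Omega(M\sqrt{KT/J})$. The federated algorithm FOMD-OMS of [1] reduces this to $\tilde O(M\sqrt T+\sqrt{MKT/J})$. It does so by uploading losses and gradients, and the gradient of a linear hypothesis is a multiple of the feature vector. The gain in G1 is therefore paid for in G2.

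**Question 1.** *How much regret does a formal privacy guarantee cost in OMS-DecD, and when is collaboration still necessary?*

As far as we know, the first part has been open even for one client and $K$ fixed hypotheses. This case is private prediction from experts. The lower bound is of order $\sqrt T+1/\varepsilon$, whereas the privacy terms in the upper bounds grow polynomially with $K$ or with $T$ [8, 9, 11]. For protecting whole streams of arbitrary data, we know of no result that improves on not communicating.

### 1.1 Main Results

1. **A structural theorem.** An online procedure lists $\tilde O(1)$ spaces. Switching among the listed spaces, only at the times when the list grows, is as good as the best space up to an additive $O(\ln K)$ (Theorem 1). The procedure reads the data only through $\tilde O(1)$ threshold scans.

2. **Example-level privacy.** Private selection costs $\tilde O(M\sqrt T+1/\varepsilon)$ (Theorem 2). This settles private prediction from experts up to logarithms (Corollary 1). It also gives an oracle inequality for arbitrary private base learners (Corollary 2).

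3. **Client-level local privacy.** We give an algorithm for arbitrary heterogeneous streams whose regret has no term linear in $T$ and does not depend on the dimensions of the spaces (Theorem 3).

4. **Lower bounds.** Both rates are optimal up to logarithms, even among fully interactive protocols (Theorem 4). This answers Question 1 (Section 6.4).

**Table 1.** Private prediction from experts ($M=1$) against an oblivious adversary. We list the best earlier bounds of which we are aware and omit logarithmic factors.

| Result | Privacy | Regret |
|---|---|---|
| Agarwal and Singh [8] | pure | $\sqrt T+K/\varepsilon$ |
| Asi et al. [9] | pure | $\sqrt T/\varepsilon$ |
| Asi et al. [9] | approximate | $\sqrt T+T^{1/3}/\varepsilon$ |
| Asi et al. [11] | approximate | $\sqrt T+T^{1/3}/\varepsilon^{2/3}$ |
| **Corollary 1** | pure | $\sqrt T+1/\varepsilon$ |

**Table 2.** OMS-DecD with $J$ spaces evaluated per client and round. Logarithmic factors are omitted.

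| Algorithm | Protection of a client's stream | Regret per client |
|---|---|---|
| Noncooperative [1] | perfect | $\sqrt{KT/J}$ |
| FOMD-OMS [1] | no formal guarantee | $\sqrt T+\sqrt{KT/(JM)}$ |
| **Theorem 3** | pure, local | $\sqrt T+\sqrt{KT/(J(1+\varepsilon^2M))}$ |

### 1.2 Technical Challenges

The first challenge is that the best space so far can change polynomially many times, and each new selection spends privacy on all past examples. We do not follow the leader. We list a space only when its perturbed advantage over a baseline sets a new all-time record. A record holder usually goes on to set the next record, so $O(\ln K)$ selections remove a constant fraction of the baseline's regret. Logarithmically many such stages remove nearly all of it.

The second challenge is that one stream can change a cumulative loss by $T$, so noise calibrated to losses gives linear regret. Our clients first run the same procedure on random subsets of the spaces. Afterwards, few spaces have a large advantage on any given client. The running maxima of these advantages are sparse, bounded and monotone in time, and can be reported with little noise.

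## 2 Related work

Collaboration in adversarial online learning was studied for convex optimization in [3], for OMS in [1], and recently for bandits on networks in [23]. Prediction with a limited number of evaluations was studied in [4]. None of these works gives differential privacy.

Private online learning began with continual counting [5, 6], on which [8] builds. The algorithms of [9, 11] obtain privacy by changing their prediction rarely, and [11] shows that its rate is optimal for a natural family of such algorithms. Ours may change its prediction often, but only within a short list. A polylogarithmic privacy cost was known when some expert has almost zero loss [10]. An oblivious adversary is needed, since [9] proves much stronger lower bounds against adaptive ones.

Federated private experts were studied in [12], with speed-ups for stochastic and for realizable losses. Client-level privacy for stochastic linear contextual bandits was studied in [13]. Corollary 2 is an online counterpart of private selection from private candidates [14].

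## 3 Preliminaries and Problem Setting

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$, $(\tau,t]=\{\tau+1,\dots,t\}$ and $[z]_+=\max\{z,0\}$. We write $\wedge$ and $\vee$ for minimum and maximum. Throughout, $K,T\ge2$ and $\varepsilon\in(0,1]$. The notation $\tilde O$ hides powers of $\ln(KMT)$. We fix
$$H=\lfloor\log_2T\rfloor+1,\qquad S=\lceil1024\ln(8K)\rceil .$$

### 3.2 Private OMS-DecD

The examples $(\mathbf x^{(j)}_t,y^{(j)}_t)$ are arbitrary and fixed before the game. In round $t$, client $j$ commits to $f^{(j)}_t\in\bigcup_i\mathcal F_i$ and then receives its example. Write $\ell^{(j)}_t(f)=\ell(f(\mathbf x^{(j)}_t),y^{(j)}_t)\in[0,1]$. The regret is
$$\mathrm{Reg}_D(\mathcal F_i)=\sum_{t,j}\ell^{(j)}_t(f^{(j)}_t)-\inf_{f\in\mathcal F_i}\sum_{t,j}\ell^{(j)}_t(f).$$

**Definition 1 (example-level privacy).** An algorithm is $\varepsilon$-DP if replacing one example changes the probability of any event about $(f^{(j)}_t)_{t,j}$ by a factor of at most $e^\varepsilon$. Here the server is trusted.

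**Definition 2 (client-level local privacy).** An algorithm is $\varepsilon$-LDP if the following holds for every client, every value of the shared randomness, and every fixed sequence of messages that the client receives. Replacing the client's *entire stream* changes the probability of any event about the messages it sends by a factor of at most $e^\varepsilon$. Here predictions stay on the clients.

### 3.3 Two Standard Mechanisms

A *scan* with threshold $\theta$ reads numbers in order and may stop at one of them. It is *$\alpha$-accurate* if it never stops at a number below $\theta-\alpha$ and never passes a number that is at least $\theta+\alpha$. Given estimates with error at most $\alpha$, stopping at the first estimate that is at least $\theta$ is $\alpha$-accurate.

**AboveThreshold.** To scan $n$ queries of sensitivity $\Delta$, add Laplace noise of scale $2\Delta/\varepsilon$ to the threshold and of scale $4\Delta/\varepsilon$ to each query. The stopping position is $\varepsilon$-DP [7, Theorem 3.23]. By a union bound, the scan is $8\Delta\ln(2n/\delta)/\varepsilon$-accurate with probability at least $1-\delta$.

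**The tree mechanism** [5, 6]. Let $I_t=(t-2^v,t]$, where $2^v$ is the largest power of two dividing $t$. Each round lies in at most $H$ of these intervals. Each prefix $(0,t]$ is a disjoint union of at most $H$ of them. After round $t$, the mechanism releases the increment of a sequence over $I_t$ plus independent Laplace noise. Every term of the sequence can then be recovered up to a sum of at most $H$ noise variables.

## 4 Shortlist

### 4.1 Algorithmic Framework

Fix loss functions $\ell_1,\dots,\ell_T$ with values in $[0,1]$. Let $L_i(\tau,t]=\inf_{f\in\mathcal F_i}\sum_{t'\in(\tau,t]}\ell_{t'}(f)$. For $\tau\le t'\le t$,
$$L_i(\tau,t']+L_i(t',t]\le L_i(\tau,t].\tag{1}$$

A *shortlist* $\mathcal P$ is a set of entries $(\tau,i)\in\{0,\dots,T\}\times[K]$ that contains $(0,1)$. The entry $(\tau,i)$ makes $\mathcal F_i$ available after round $\tau$. The distinct entry times $0=t_0<\dots<t_n$, together with $t_{n+1}=T$, cut the horizon into *segments* $(t_v,t_{v+1}]$. Define
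$$V_{\mathcal P}(t)=\sum_{v:\,t_v<t}\ \min_{(\tau,i)\in\mathcal P:\ \tau\le t_v}L_i(t_v,t_{v+1}\wedge t],\qquad r_{\mathcal P,i}(t)=V_{\mathcal P}(t)-L_i(0,t].$$
Thus $V_{\mathcal P}$ is the loss of using the best available hypothesis on each segment. We call $r_{\mathcal P,i}$ the *advantage* of space $i$. It starts at zero and increases by at most one per round. Its value at time $t$ depends only on entries with $\tau<t$.

**Algorithm 1: Record$(u,X)$.** The inputs are scores $u_i(t)$, for $i$ in a subset of $[K]$, and a scale $X$.

1. Draw independent exponential variables $Z_i$ with mean $X/(8\ln(8K))$.
2. For each $l\in[S]$, scan the numbers $u_i(t)+Z_i$, $t\in[T]$, in lexicographic order of $(t,i)$, with threshold $\theta_l=X/8+lX/S$.
3. When scan $l$ stops, output its pair $(\tau_l,i_l)$. If it never stops, set $\tau_l=\infty$ and output nothing.

**Algorithm 2: Shortlist$(A,\alpha,\delta)$.** The inputs are $A\subseteq[K]$, $\alpha\ge1$ and $\delta\in(0,1)$. Let $n_0=\lceil\log_2(T/\delta)\rceil$ and $\mathcal P_0=\{(0,1)\}$.

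1. There is one stage for each $k\ge0$ with $X_k:=T/4^k\ge100S\alpha$.
2. Stage $k$ runs $n_0$ independent copies of Record with scores $(r_{\mathcal P_k,i})_{i\in A}$ and scale $X_k$.
3. Let $\mathcal P_{k+1}$ be $\mathcal P_k$ together with all their outputs. The result is the last shortlist.

All stages run online at the same time, and no stage uses anything from a later stage. The result has at most
$$P=1+Sn_0\lceil\log_4T\rceil\tag{2}$$
entries.

### 4.2 Regret Bound

The first lemma says that a new entry collects any later rise in its advantage, and that what has been collected by an entry time is never lost.

**Lemma 1.** *Let $\mathcal P\subseteq\mathcal Q$ be shortlists and $D=V_{\mathcal P}-V_{\mathcal Q}$. For $(\tau,i)\in\mathcal Q$ and $t\ge\tau$, we have $D(t)\ge D(\tau)\ge0$ and*
$$D(t)-D(\tau)\ \ge\ V_{\mathcal P}(t)-V_{\mathcal P}(\tau)-L_i(\tau,t]\ \ge\ r_{\mathcal P,i}(t)-r_{\mathcal P,i}(\tau).$$

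**Lemma 2.** *Fix scores with $u_i(0)=0$ and $u_i(t)-u_i(t-1)\le1$, and let $X\ge100S$. There is an event determined by $(Z_i)$, of probability at least $1/2$, on which the following holds. If all scans of Record$(u,X)$ are $X/(100S)$-accurate, then $\tau_1\le\dots\le\tau_S$, and for every $t$ and $i$,*
$$\sum_{l<S:\ \tau_{l+1}\le t}\big[u_{i_l}(\tau_{l+1})-u_{i_l}(\tau_l)\big]_+\ \ge\ (u_i(t)\wedge X)-\frac X4 .$$

**Theorem 1.** *Let $\mathcal P$ be the result of Shortlist$(A,\alpha,\delta)$. With probability at least $1-\delta$, either some scan is not $\alpha$-accurate, or*
$$r_{\mathcal P,i}(t)\le100S\alpha\qquad\text{for all }i\in A\text{ and }t\le T.$$

### 4.3 Comparison with Previous Work

Exponential perturbations, and the use of their memorylessness, are due to Kalai and Vempala [15]. We use them to compare successive record levels instead of successive rounds. AboveThreshold was used to trigger rare selections in the realizable setting in [10]. Small pools of experts and layered improvement of a baseline appear in memory-bounded learning [16, 17]. Those pools are continually refilled, whereas a shortlist is small over the whole horizon. The separation of selection from prediction follows [1].

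## 5 OMS-DecD with Example-Level Privacy

In this section the spaces are arbitrary and there are no computational constraints. The server works with $\ell_t=\frac1M\sum_j\ell^{(j)}_t$ and gives all clients the same hypothesis.

An *$\varepsilon'$-DP learner for $\mathcal F_i$ with regret $\rho\ge0$* is an $\varepsilon'$-DP algorithm that outputs one hypothesis of $\mathcal F_i$ per round and satisfies $\mathbb E\,\mathrm{Reg}_D(\mathcal F_i)\le\rho$ on every prefix of every data set.

### 5.1 Decoupling Model Selection and Prediction

**Selection.** Let $P$ be given by (2) with $\delta=1/(2T)$, so that $P=\Theta(\ln K\ln^2T)$. Run Shortlist$([K],\alpha,\delta)$ with
$$\alpha=1+\frac{48P\ln(4KT^2P)}{M\varepsilon}.$$
Implement every scan by AboveThreshold with sensitivity $2/M$ and privacy parameter $\varepsilon/(3P)$.

**Prediction.** At the start of each segment, start a fresh $\varepsilon/(3P)$-DP learner for every available space. Combine these learners by a fresh copy of the algorithm in Lemma 3, with privacy parameter $\varepsilon/3$ and $\eta=\sqrt{P\ln P/T}$.

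**Lemma 3** (Agarwal and Singh [8]). *Consider $d$ experts with losses in $[0,1]$, where neighboring inputs differ in one round by at most $1/M$ per expert. For every $\eta>0$, there is an $\varepsilon$-DP algorithm whose expected regret on the first $n\le T$ rounds of any fixed sequence is at most*
$$\frac{\ln d}\eta+\eta n+\frac{2dH^2(1+\ln d)}{M\varepsilon}.$$

### 5.2 Regret Bounds

**Theorem 2.** *Suppose that every space has an $\varepsilon/(3P)$-DP learner with regret $\rho$. The algorithm above is $\varepsilon$-DP, and for all $i\in[K]$,*
$$\mathbb E\,\mathrm{Reg}_D(\mathcal F_i)\le P\rho+O\left(M\sqrt{TP\ln P}+\frac{P^2\ln P\,\ln^2T+P\ln K\ln(KT)}{\varepsilon}\right).$$

A space with a single hypothesis has $\rho=0$. Taking $M=1$ gives the following.

**Corollary 1.** *Prediction from $K$ experts has an $\varepsilon$-DP algorithm with expected regret $\tilde O(\sqrt T+1/\varepsilon)$ against any oblivious adversary.*

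The bound can also be made to adapt to each individual space.

**Corollary 2.** *Let $\Gamma=\lceil\log_2T\rceil+1$. Suppose that each $\mathcal F_i$ has an $\varepsilon/(6P\Gamma)$-DP learner with a known regret bound $\rho_i$. Then there is an $\varepsilon$-DP algorithm such that, for all $i\in[K]$,*
$$\mathbb E\,\mathrm{Reg}_D(\mathcal F_i)\le2P\rho_i+\tilde O(M\sqrt T+1/\varepsilon).$$

## 6 OMS-DecD with Client-Level Privacy

We now use the linear spaces of [1], with a common normalization.

**Assumption 1.** $\mathcal F_i=\{\langle\mathbf w,\phi_i(\cdot)\rangle:\mathbf w\in\Omega_i\}$, where $\Omega_i$ is a nonempty closed convex subset of the unit ball of a separable Hilbert space and $\|\phi_i(\mathbf x)\|\le1$. Each $\ell(\cdot,y):[-1,1]\to[0,1]$ is convex and 1-Lipschitz.

A client accesses an instance only by *probing* a space $i$, that is, by computing $\phi_i(\mathbf x^{(j)}_t)$. It may make $J\ge2$ probes per round, including the one needed for its prediction. This is the resource counted by the lower bound of [1].

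The algorithm has parameters $\delta,N,\kappa,a_0,\beta$, which are set in Appendix D. Both $N$ and $\kappa$ are $\tilde O(1)$. We omit the client index when describing a single client.

### 6.1 Local Selection on Clients

Let
$$\bar s=\lfloor\log_4(1\vee\varepsilon^2M)\rfloor,\qquad\bar k=\lceil\log_{4/3}T\rceil,\qquad q_s=4^{s-\bar s},\qquad a_s=2^sa_0\qquad(0\le s\le\bar s).$$
A *shard of scale $s$* is a random subset of $[K]$ that contains each index independently with probability $q_s$. Each client draws independent shards $A_s$ and $B_{k,s}$ of scale $s$, for $0\le k<\bar k$. It also draws independent uniform signs $\sigma_{k,s,i}$. The server knows the shards $B_{k,s}$ and the signs.

**Probing.** The client has $N$ *slots*. One slot is reserved in advance for each entry that it may ever add to a shortlist. In each round it chooses uniformly among its $W=N+(\bar s+1)(\bar k+1)$ slots and shards.

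- For a slot, it probes the space in that slot, if there is one.
- For a shard, it probes $J-1$ uniformly chosen distinct members, or all members if there are fewer.

**Estimates.** Suppose that a slot or shard probes space $i$ with probability $p$ per round, and let $\xi_t$ indicate these probes. The client estimates $L_i(\tau,t]$ by
$$T\wedge\inf_{f\in\mathcal F_i}\sum_{t'\in(\tau,t]}\xi_{t'}\ell_{t'}(f)/p .$$
It estimates $V_{\mathcal P}$ by substitution, using only the slots of the entries of $\mathcal P$. For $i$ in a shard of scale $s$, this estimates $r_{\mathcal P,i}(t)$ to within $a_s$ with high probability.

**Selection.** For each $s$, the client runs Shortlist$(A_s,a_s,\delta)$ on its own losses, implementing the scans with these estimates. Let $\mathcal Q_0$ be the union of the results.

### 6.2 Collaborative Selection

If $\varepsilon^2M<1$, this step is skipped. Otherwise there is one stage for each $k\ge0$ with $X_k:=(3/4)^kT\ge1000S\beta$. Stage $k$ enlarges each client's shortlist from $\mathcal Q_k$ to $\mathcal Q_{k+1}$. Again all stages run at the same time. Put
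$$\zeta_s=2000Sa_s,\qquad\psi_s(z)=[z-\zeta_s]_+\wedge\zeta_s,\qquad m_i(t)=\max_{0\le t'\le t}r_{\mathcal Q_k,i}(t').$$

**Algorithm 3: stage $k$.**

1. For $i\in B_{k,s}$, let $\hat m_{s,i}(t)$ be the running maximum of that shard's estimate of $r_{\mathcal Q_k,i}$. For each $s$, the client forms
$$Y_s(t)=\sum_{i\in B_{k,s}}\sigma_{k,s,i}\,\psi_s(\hat m_{s,i}(t)),$$
keeping only the first $\kappa$ indexes whose terms become nonzero.

2. The client sends $Y_s$ through the tree mechanism with Laplace scale $2H\kappa\zeta_s\bar k(\bar s+1)/\varepsilon$. Let $\tilde Y^{(j)}_s(t)$ be the value that the server recovers for client $j$.

3. The server computes
$$\hat u_i(t)=\sum_s\frac1{Mq_s}\sum_{j:\ i\in B^{(j)}_{k,s}}\sigma^{(j)}_{k,s,i}\,\tilde Y^{(j)}_s(t).$$
It runs $n_0$ independent copies of Record at scale $X_k$ for the scores $u_i(t)=X_k\wedge\frac1M\sum_jm^{(j)}_i(t)$, using $X_k\wedge\hat u_i(t)$ as their estimates. It broadcasts every output.

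4. The client adds each broadcast pair $(\tau,i)$ to $\mathcal Q_{k+1}$. Using its slots, it then estimates
$$g(t)=V_{\mathcal Q_k}(t)-V_{\mathcal Q_k}(\tau)-L_i(\tau,t].$$
For each $v=0,\dots,H-1$, it also adds $(t,i)$ at the first time $t$ when this estimate reaches $2^v$.

### 6.3 Prediction and Regret Bound

On each segment of its last shortlist, the client restarts projected online gradient descent for every available entry. It samples its hypothesis from these learners by exponential weights, also restarted. Both algorithms use step size $T^{-1/2}$ and the losses $W\xi_t\ell_t(\cdot)$, where $\xi_t$ indicates that the entry's slot was chosen.

**Theorem 3.** *Under Assumption 1, this algorithm is $\varepsilon$-LDP and makes at most $J$ probes per client and round. For all $i\in[K]$,*
$$\mathbb E\,\mathrm{Reg}_D(\mathcal F_i)=\tilde O\left(M\sqrt{T\left(1+\frac K{J(1+\varepsilon^2M)}\right)}\right).$$
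*The same bound holds if each client is compared with its own best hypothesis in $\mathcal F_i$.*

Apart from the shared randomness, each client uploads $\tilde O(1)$ numbers per round and downloads $\tilde O(1)$ pairs during the whole game. No hypothesis is ever transmitted.

### 6.4 Answers to Question 1

**Theorem 4 (Lower Bounds).** *Let $\mathbf x\in\{0,1\}^K$, $\mathcal F_i=\{\mathbf x\mapsto x_i\}$ and $\ell(v,y)=|v|$, where probing space $i$ reveals $x_i$. For a given algorithm, let $\mathcal R$ be the supremum of $\mathbb E\,\mathrm{Reg}_D(\mathcal F_i)$ over $i$ and the data. There is a universal constant $c>0$ such that the following hold.*

*(i) Every $\varepsilon$-DP algorithm has $\mathcal R\ge c\big(M\sqrt T+(MT\wedge\varepsilon^{-1})\big)$. If it is also noncooperative, then $\mathcal R\ge cM\big(\sqrt T+(T\wedge\varepsilon^{-1})\big)$.*

*(ii) Every $\varepsilon$-LDP algorithm with $J$ probes per client and round has*
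$$\mathcal R\ge cM\min\left\{T,\ \sqrt{T\left(1+\frac K{J(1+\varepsilon^2M)}\right)}\right\}.$$

Part (i) is a standard consequence of group privacy. Part (ii) allows unlimited communication and interaction.

**Case 1: example-level privacy.** For $K$ fixed hypotheses and $\varepsilon\ge1/T$, the optimal regret is $\tilde\Theta(M\sqrt T+1/\varepsilon)$ with collaboration and $\tilde\Theta(M\sqrt T+M/\varepsilon)$ without it. Up to logarithms, privacy is free and collaboration is unnecessary when $\varepsilon\ge T^{-1/2}$. The bound of [11] gave this conclusion for $\varepsilon\ge T^{-1/4}$. Below $T^{-1/2}$, collaboration reduces the regret by a factor $\tilde\Theta\big(M\wedge(\varepsilon\sqrt T)^{-1}\big)$, even without computational constraints.

**Case 2: client-level local privacy.** A noncooperative algorithm is $\varepsilon$-LDP for every $\varepsilon$, so part (ii) applies to it with $\varepsilon\to0$. For $2\le J\le K$ and $T\ge K/J$, private collaboration therefore improves the optimal regret by a factor
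$$\tilde\Theta\left(\sqrt{(K/J)\wedge(1+\varepsilon^2M)}\right).$$
Up to logarithms, collaboration is necessary exactly when $J\ll K$ and $\varepsilon^2M\gg1$. For constant $\varepsilon$, goals G1 and G2 are achieved together.

## 7 Application to Distributed OMKL

In distributed online multi-kernel learning (OMKL), let $\mathcal F_i$ be the unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one. Theorem 3 applies directly, because Assumption 1 allows infinite dimension. It applies equally to normalized random-feature approximations of these spaces. In [1], random features both reduce computation and avoid the transmission of examples. Here they are needed only for the first purpose, since the kernel predictors never leave the clients.

## 8 Conclusion

We have determined the price of privacy in OMS-DecD up to logarithmic factors. Protecting single examples adds $1/\varepsilon$ to the cost of selection. Protecting entire streams from the server replaces the number of collaborators $M$ by $1+\varepsilon^2M$.

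Three limitations remain. The regret bounds hold in expectation. The logarithmic factors are not optimized, and for constant $\varepsilon$ earlier expert algorithms have a sharper leading term. Finally, Theorem 3 bounds probes rather than running time: for spaces with more than one hypothesis, its estimates require empirical risk minimization on the probed examples.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

First suppose that $(\tau,t]$ lies in one segment of $\mathcal Q$. It then lies in one segment of $\mathcal P$, which starts at some $\tau_0\le\tau$. Let $i'$ minimize $L_{i'}(\tau_0,t]$ among the spaces available in that segment. By (1), and because $i'$ is also available in $\mathcal Q$,
$$V_{\mathcal P}(t)-V_{\mathcal P}(\tau)\ge L_{i'}(\tau_0,t]-L_{i'}(\tau_0,\tau]\ge L_{i'}(\tau,t]\ge V_{\mathcal Q}(t)-V_{\mathcal Q}(\tau).$$
Hence $D(t)\ge D(\tau)$. Chaining over the segments of $\mathcal Q$ proves this for all $t\ge\tau$. Starting from time zero gives $D\ge0$.

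Space $i$ is available on every segment of $\mathcal Q$ after $\tau$. Applying (1) twice,
$$V_{\mathcal Q}(t)-V_{\mathcal Q}(\tau)\le L_i(\tau,t]\le L_i(0,t]-L_i(0,\tau).$$
This gives the remaining inequalities. ∎

### A.2 Proof of Lemma 2

Let $b=X/S$, $\alpha=b/100\ge1$ and $\mu=X/(8\ln(8K))$. Call $u_i(t)+Z_i$ the *value* of the pair $(t,i)$.

**The event.** Fix $l<S$. Let $w_i$ be the maximum of $u_i(t)$ over those $t\ge1$ for which $(t,i)$ precedes every pair that has a different index and value at least $\theta_l-\alpha$. Set $w_i=-\infty$ if there is no such $t$. The variable $w_i$ does not depend on $Z_i$. Define
$$E_l=\bigcup_i\{Z_i\ge\theta_l-\alpha-w_i\},\qquad G_l=\bigcup_i\{Z_i\ge\theta_{l+1}+\alpha-w_i\}\subseteq E_l.$$
The $i$-th event in $E_l$ says that the first pair of value at least $\theta_l-\alpha$ exists and has index $i$. So both unions are disjoint, and $E_l$ is the event that some pair has value at least $\theta_l-\alpha$.

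For every real $z$ and every $z'\ge0$, we have $\mathbb P[Z_i\ge z+z']\ge e^{-z'/\mu}\,\mathbb P[Z_i\ge z]$. Condition on the other perturbations and sum over $i$ to get
$$\mathbb P[G_l]\ge e^{-(b+2\alpha)/\mu}\,\mathbb P[E_l].$$
Call $l$ *bad* if $E_l\setminus G_l$ occurs. This has probability at most $2b/\mu$. The expected number of bad levels is therefore at most $2X/\mu\le S/64$.

By Markov's inequality, at most $S/16$ levels are bad with probability at least $3/4$. Also, $\max_iZ_i\le X/8$ with probability at least $7/8$. The required event is the intersection of these two. From now on assume that it holds and that all scans are $\alpha$-accurate.

**One level.** Scan $l+1$ can stop only at a value of at least $\theta_{l+1}-\alpha\ge\theta_l+\alpha$. Scan $l$ cannot pass such a value, so $\tau_l\le\tau_{l+1}$.

Suppose that $G_l$ occurs, with index $i$. Then a pair of index $i$ reaches $\theta_{l+1}+\alpha$ before any other index reaches $\theta_l-\alpha$. Hence scans $l$ and $l+1$ both stop, and $i_l=i_{l+1}=i$.

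The value of $(\tau_l-1,i)$ is below $\theta_l+\alpha$. If $\tau_l>1$, this is because scan $l$ passed that pair. If $\tau_l=1$, it is because $Z_i\le X/8$. Scores rise by at most $1\le\alpha$ per round, so the value of $(\tau_l,i)$ is at most $\theta_l+2\alpha$. Therefore
$$u_i(\tau_{l+1})-u_i(\tau_l)\ge b-3\alpha.\tag{3}$$

**Summing over levels.** Fix $t$ and $i$, and let $x=u_i(t)\wedge X$. Let $n$ be the number of levels with $\theta_l+\alpha\le x$. Then $nb\ge x-X/8-\alpha-b$.

Since $Z_i\ge0$, for every $l\le n$ the event $E_l$ occurs and $\tau_l\le t$. Thus (3) holds for at least $n-1-S/16$ levels $l$ with $\tau_{l+1}\le t$. The sum in the lemma is at least
$$(n-1-S/16)b-3\alpha S\ \ge\ x-\frac X8-3b-\frac X{16}-\frac{3X}{100}\ \ge\ x-\frac X4 .\qquad∎$$

## B Proof of Theorem 1

The perturbations of stage $k$ are independent of $\mathcal P_k$. Conditionally on $\mathcal P_k$, the event of Lemma 2 holds for at least one copy with probability at least $1-2^{-n_0}\ge1-\delta/T$. There are at most $T$ stages. So with probability at least $1-\delta$, every stage has such a copy.

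Assume this, and assume that all scans are $\alpha$-accurate. We show by induction that $r_{\mathcal P_k,i}(t)\le X_k$ for all $i\in A$ and all $t$. This is clear for $X_0=T$.

Let $D=V_{\mathcal P_k}-V_{\mathcal P_{k+1}}$, and take a successful copy in stage $k$. Its scans are accurate enough for Lemma 2, because $\alpha\le X_k/(100S)$. Lemmas 1 and 2 give
$$D(t)\ \ge\sum_{l:\,\tau_{l+1}\le t}\big(D(\tau_{l+1})-D(\tau_l)\big)\ \ge\ r_{\mathcal P_k,i}(t)-X_k/4 .$$
Hence $r_{\mathcal P_{k+1},i}(t)=r_{\mathcal P_k,i}(t)-D(t)\le X_{k+1}$. The last shortlist has $X_k<100S\alpha$. ∎

## C Proofs of Lemma 3, Theorem 2 and Corollary 2

### C.1 Proof of Lemma 3

We recall the argument of [8]. Apply the tree mechanism to each expert's cumulative loss, with Laplace scale $\lambda=dH/(M\varepsilon)$. The released vector has $\ell_1$-sensitivity $dH/M$, so the release is $\varepsilon$-DP.

Pad every prefix estimate, including the empty one, with fresh noise so that it contains exactly $H$ Laplace variables. Play exponential weights with rate $\eta$ on the padded estimates.

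The noise vector now has the same law in every round. Since the losses are fixed, the expected loss is unchanged if a single noise vector $\nu$ is used throughout. That algorithm is exponential weights with prior proportional to $e^{-\eta\nu}$, and its regret is at most $\ln d/\eta+2\|\nu\|_\infty+\eta n$. Finally, $\mathbb E\|\nu\|_\infty\le H\lambda(1+\ln d)$. ∎

### C.2 Proof of Theorem 2

**Privacy.** The data are fixed in advance, and no stage depends on a later one. So the joint law of the outputs is the same as if the stages ran one after another, followed by the base learners and then by the combining algorithm.

Fix the perturbations and the outputs of earlier stages. One example changes each of $V_{\mathcal P_k}(t)$ and $L_i(0,t]$ by at most $1/M$. Every query thus has sensitivity $2/M$. By adaptive composition of fewer than $P$ scans, the shortlist is $\varepsilon/3$-DP.

Given the shortlist, an example belongs to one segment. At most $P$ learners use it, at a total cost of $\varepsilon/3$. Given their outputs, the combining algorithm costs another $\varepsilon/3$.

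**Regret.** Each scan fails to be $\alpha$-accurate with probability at most $1/(2TP)$. By Theorem 1,
$$\mathbb E\,V_{\mathcal P}(T)\le L_i(0,T]+(T\wedge100S\alpha)+1 .$$

Condition on $\mathcal P$, which is independent of the randomness used for prediction. On each segment, apply Lemma 3 conditionally on the base learners' outputs. Then apply the guarantee of the learner for the best available space. There are at most $P$ segments, so the expected loss per client is at most
$$V_{\mathcal P}(T)+\frac{P\rho}M+\frac{P\ln P}\eta+\eta T+\frac{6P^2H^2(1+\ln P)}{M\varepsilon}.$$
Multiply by $M$, substitute $\eta$ and $\alpha$, and use $T\wedge100S\le10\sqrt{TS}$. ∎

### C.3 Proof of Corollary 2

We may assume $\rho_i\le MT$. For $v=0,\dots,\Gamma-1$, run the algorithm of Theorem 2 on the family $\{\mathcal F_i:\rho_i\le2^vM\}$, if it is nonempty. Use privacy parameter $\varepsilon/(2\Gamma)$ and the same $S$ and $P$. Combine these algorithms by Lemma 3, with privacy parameter $\varepsilon/2$ and $\eta=T^{-1/2}$.

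Privacy follows by composition. The smallest family containing $\mathcal F_i$ has $2^vM\le M+2\rho_i$, which gives the regret bound. ∎

## D Proof of Theorem 3

Let $\delta=(8KMT)^{-C}$ for a large universal constant $C$, and let $\Lambda=\ln(1/\delta)$. Define $n_0$ and $P$ as in Section 4 with this $\delta$. Set
$$N=(\bar s+1)P+\bar kn_0S(H+1),\qquad\kappa_0=P\ln(2KT+1)+\Lambda,\qquad\kappa=\lceil6(\kappa_0+\Lambda)\rceil .$$
These quantities and $W$ are all $\tilde O(1)$. We choose $a_0\ge1$ in D.2 and then $\beta\ge a_0$ in D.4. In particular, there are at most $\bar k$ collaborative stages, and $N$ slots suffice.

The regret analysis uses $\tilde O(KMT^2)$ events, each of which fails with probability $O(\delta)$. For large $C$, they hold simultaneously with probability at least $1-1/T$. We assume each event once it has been introduced. We repeatedly use the Chernoff bound that a binomial variable with mean at most $\mu$ is at most $6(\mu+\Lambda)$ with probability at least $1-\delta$.

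### D.1 Privacy

Fix the messages that a client receives, and all its randomness except the Laplace noise. For every stream, $Y_s$ is a signed sum of at most $\kappa$ nondecreasing sequences that start at zero and are bounded by $\zeta_s$. Its total variation is therefore at most $\kappa\zeta_s$.

Consequently, the vector of its increments over $I_1,\dots,I_T$ has $\ell_1$-norm at most $H\kappa\zeta_s$. For two streams, these vectors differ by at most $2H\kappa\zeta_s$. There are at most $\bar k(\bar s+1)$ such vectors, so the ratio of the joint Laplace densities is at most $e^\varepsilon$. Averaging over the client's private randomness preserves this bound.

### D.2 Accuracy of the Local Estimates

Fix a space $i$, an interval $I$, and independent Bernoulli$(p)$ variables $\xi_t$. Let
$$U=\sup_{f\in\mathcal F_i}\Big|\sum_{t\in I}(\xi_t/p-1)\,\ell_t(f)\Big|.$$
Under Assumption 1, symmetrization and the contraction inequality give
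$$\mathbb EU\le\frac6p\,\mathbb E\sqrt{\textstyle\sum_t\xi_t}\le6\sqrt{T/p}.$$

We use Talagrand's inequality in the following form [22]. Suppose that the summands are independent, centered and bounded by $b$, and that their total variance is at most $v$ for every $f$. Then $U\le2\,\mathbb EU+O(\sqrt{v\Lambda}+b\Lambda)$ with probability at least $1-\delta$. Here $b=1/p$ and $v=T/p$, so
$$U=O\big(\sqrt{T\Lambda/p}+\Lambda/p\big).\tag{4}$$
After truncation at $T$, the estimation error is $O(\sqrt{T\Lambda/p})$.

For a slot, $p=1/W$, and the variables $\xi_t$ are defined regardless of what the slot contains. We apply (4) to every space and every interval, so the adaptive choice of entries causes no difficulty. All estimates of $V$ and $g$ then have error $\tilde O(\sqrt T)$.

A shard of scale $s$ has at most $6(q_sK+\Lambda)$ members. Its members therefore have $1/p=\tilde O(1+q_sK/J)$, and we apply (4) conditionally on the shard.

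Since $q_s=4^sq_0$, we can choose
$$a_0=\tilde O\Big(\sqrt{T(1+q_0K/J)}\Big)\tag{5}$$
so that the following hold.

- Every estimate of $g$ has error at most $a_0$.
- Every estimate of an advantage from a shard of scale $s$ has error at most $a_s$. The same is then true of its running maximum.

### D.3 Few Spaces Have a Large Advantage

This step is an Occam argument [19]. Fix a client and a scale $s$. For any shortlist $\mathcal P$, define
$$\mathcal B_s(\mathcal P)=\{i:\ \max_tr_{\mathcal P,i}(t)>100Sa_s\}.$$
For fixed $\mathcal P$, this set depends only on the data. If it has more than $\kappa_0/q_s$ members, then $A_s$ misses it with probability at most $e^{-\kappa_0}$.

There are at most $(2KT+1)^P$ shortlists with at most $P$ entries. So with probability at least $1-\delta$, the shard $A_s$ meets all of their sets $\mathcal B_s(\mathcal P)$ that have more than $\kappa_0/q_s$ members.

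By Theorem 1, the set $\mathcal B_s$ belonging to the result of Shortlist$(A_s,a_s,\delta)$ is disjoint from $A_s$. Hence $|\mathcal B_s|\le\kappa_0/q_s$. Also, $\mathcal B_{\bar s}$ is empty, because $A_{\bar s}=[K]$.

By Lemma 1, enlarging a shortlist can only decrease advantages. In every collaborative stage we therefore have
$$m_i(T)\le100Sa_s\quad\text{for }i\notin\mathcal B_s,\qquad m_i(T)\le100Sa_{\bar s}\quad\text{for all }i.\tag{6}$$

If $\psi_s(\hat m_{s,i}(t))>0$, then $m_i(t)>\zeta_s-a_s$, so $i\in\mathcal B_s$. The shard $B_{k,s}$ is independent of $\mathcal B_s$, so $|B_{k,s}\cap\mathcal B_s|\le\kappa$ by the Chernoff bound. Thus step 1 of Algorithm 3 discards no nonzero term.

### D.4 Accuracy of the Server's Estimates

Assume $\varepsilon^2M\ge1$, so that $Mq_0\ge\varepsilon^{-2}\ge1$. Let $\gamma=1/(1000S)$. Fix $k$, $i$ and $t$, and write $\bar m=\frac1M\sum_jm^{(j)}_i(t)$. We show that, for a suitable $\beta=\tilde O(a_0)$ with $\beta\ge a_0$,
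$$|\hat u_i(t)-\bar m|\le3\gamma\bar m+\beta.\tag{7}$$
Split $\hat u_i(t)$ into the contribution of index $i$,
$$\Xi_1=\sum_{j,s}\frac{\mathbb 1\{i\in B^{(j)}_{k,s}\}}{Mq_s}\,\psi_s\big(\hat m^{(j)}_{s,i}(t)\big),$$
and a remainder $\Xi_2$.

**Bounding $\Xi_1$.** If $m\ge0$ and $|\hat m-m|\le a_s=\gamma\zeta_s/2$, then
$$\psi_s((1-\gamma)m)\le\psi_s(\hat m)\le\psi_s((1+\gamma)m).$$
For $m\ge\zeta_s/2$ this follows from monotonicity. For smaller $m$, all three terms vanish. So $\Xi_1$ lies between the two sums obtained by replacing $\hat m^{(j)}_{s,i}(t)$ with $(1\pm\gamma)m^{(j)}_i(t)$.

Condition on the shortlists $\mathcal Q^{(j)}_k$, which are independent of the shards of stage $k$. Each of the two sums then has independent terms in $[0,\zeta_0]$, since $\zeta_s/(Mq_s)\le\zeta_0/(Mq_0)\le\zeta_0$.

We have $\sum_s\psi_s(z)=[z-\zeta_0]_+$ for $z\le2\zeta_{\bar s}$. By (6), the means of both sums therefore lie in $[(1-\gamma)\bar m-\zeta_0,\ (1+\gamma)\bar m]$. By Bernstein's inequality, each sum deviates from its mean by at most $\gamma$ times that mean plus $O(\zeta_0\Lambda/\gamma)$. Hence
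$$|\Xi_1-\bar m|\le3\gamma\bar m+\tilde O(a_0).$$

**Bounding $\Xi_2$.** The random signs cancel the other indexes, as in the frequency estimates of [18]. The part of $\Xi_2$ at scale $s$ is
$$\frac1{Mq_s}\sum_{j:\ i\in B^{(j)}_{k,s}}\sigma^{(j)}_{k,s,i}\,e^{(j)},$$
where $e^{(j)}$ consists of the Laplace noise and the terms of $Y^{(j)}_s(t)$ with other indexes.

The variables $e^{(j)}$ are independent of the displayed signs. By the Laplace tail bound, each has size $\tilde O(\zeta_s/\varepsilon)$. The sum has $\tilde O(Mq_s)$ terms. By Hoeffding's inequality, this part has size
$$\tilde O\left(\frac{\zeta_s}{\varepsilon\sqrt{Mq_s}}\right)=\tilde O\left(\frac{\zeta_0}{\varepsilon\sqrt{Mq_0}}\right)=\tilde O(a_0).$$
Summing over $s$ proves (7).

By (7), the truncated estimate $X_k\wedge\hat u_i(t)$ is within $3\gamma X_k+\beta$ of $u_i(t)$. Since $X_k\ge1000S\beta$, all scans of stage $k$ are $X_k/(100S)$-accurate.

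### D.5 Each Stage Reduces the Average Advantage

We show by induction that
$$\frac1M\sum_jr^{(j)}_{\mathcal Q_k,i}(t)\le X_k\qquad\text{for all }i\text{ and }t.\tag{8}$$
This is clear for $X_0=T$. Assume it for $k$.

**One client.** Let $D=V_{\mathcal Q_k}-V_{\mathcal Q_{k+1}}$. Take a broadcast pair $(\tau,i)$ and a time $t\ge\tau$. Let $G=\max_{\tau\le t'\le t}g(t')\le T$. We have $g(\tau)=0$ and $r_{\mathcal Q_k,i}(\tau)\le m_i(\tau)$. The last inequality of Lemma 1 then gives
$$G\ge m_i(t)-m_i(\tau).$$

Suppose that $G\ge2a_0$. Let $2^v$ be the largest power of two that is at most $G-a_0$. Step 4 added an entry at some time $t'\le t$ with $g(t')\ge2^v-a_0\ge G/2-2a_0$. By Lemma 1, $D(t)\ge D(t')\ge D(\tau)+g(t')$. Hence
$$D(t)-D(\tau)\ge\tfrac12\big(m_i(t)-m_i(\tau)\big)-2a_0.\tag{9}$$
If $G<2a_0$, the right side is negative and (9) still holds.

**All clients.** The scores $u_i$ satisfy the hypotheses of Lemma 2 and are independent of the perturbations of stage $k$. So some copy of Record is successful, except with probability $\delta$.

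Average (9) over the clients and sum over the consecutive outputs of that copy. The increments of $u_i$ are nonnegative and at most those of $\frac1M\sum_jm^{(j)}_i$. Lemmas 1 and 2 give, for all $i$ and $t$,
$$\frac1M\sum_jD^{(j)}(t)\ge\frac12\Big(u_i(t)-\frac{X_k}4\Big)-2Sa_0 .$$
By (8), the old average advantage of space $i$ is at most $u_i(t)\le X_k$. The new one is therefore at most
$$\frac{X_k}2+\frac{X_k}8+2Sa_0\le\frac34X_k=X_{k+1}.$$

The last shortlists $\mathcal Q^{(j)}$ have $X_k<1000S\beta$, so
$$\sum_jV^{(j)}_{\mathcal Q}(T)\le\sum_jL^{(j)}_i(0,T]+\tilde O(Ma_0).\tag{10}$$
If $\varepsilon^2M<1$, then $A_0=[K]$, and (10) follows directly from Theorem 1.

### D.6 Combining All

Fix a client. For an available entry $e$, let $f_{t,e}$ be its gradient-descent iterate and $p_{t,e}$ its sampling probability. Let $\hat c_{t,e}=W\xi_{t,e}\ell_t(f_{t,e})$. On a segment $I$, the standard pathwise bounds for exponential weights and gradient descent give, for every available entry $e$ with space $i$,
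$$\sum_{t\in I}\langle p_t,\hat c_t\rangle\le\inf_{f\in\mathcal F_i}\sum_{t\in I}W\xi_{t,e}\ell_t(f)+(2+\ln N)\sqrt T+\frac{W^2|I|}{\sqrt T}.$$
Sum over the at most $N$ segments and use (4). On the events above,
$$\sum_t\langle p_t,\hat c_t\rangle\le V_{\mathcal Q}(T)+\tilde O(\sqrt T).$$
The left side is always at most $WT$, so failure of these events adds at most $W$ to its expectation.

The choice of slot or shard in round $t$ is independent of the past. Hence $\mathbb E\langle p_t,\hat c_t\rangle=\mathbb E\,\ell_t(f_t)$. Together with (10),
$$\mathbb E\sum_{t,j}\ell^{(j)}_t(f^{(j)}_t)\le\sum_j\inf_{f\in\mathcal F_i}\sum_t\ell^{(j)}_t(f)+\tilde O(Ma_0).$$
Finally, $q_0=O(1/(1+\varepsilon^2M))$, so (5) completes the proof. ∎

## E Proof of Theorem 4

Give all clients the same independent uniform instances. Every algorithm has expected loss $MT/2$. The better of the first two hypotheses has expected loss $MT/2-\Omega(M\sqrt T)$. This gives the term $M\sqrt T$ in every bound.

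### E.1 Proof of the First Lower Bound

Let $n=MT\wedge\lfloor1/\varepsilon\rfloor$, and choose $n$ pairs $(t,j)$. In data set $h\in\{1,2\}$, the instances at these positions have $x_h=0$ and all other coordinates equal to one. All other instances are zero.

By group privacy, the two output laws are within a factor $e$ of each other. So at each of the $n$ positions, the two probabilities of choosing a wrong hypothesis sum to at least $1/e$. One of the data sets therefore has regret at least $n/(2e)$.

For a noncooperative algorithm, give every client the same stream with $n=T\wedge\lfloor1/\varepsilon\rfloor$. Apply the argument to each client and sum. ∎

### E.2 Proof of the Second Lower Bound

Let $p=2000(1+\varepsilon^2M)/K$. If $p>1/20$, the bound $\Omega(M\sqrt T)$ suffices. Otherwise let
$$\Delta=\tfrac14\wedge(40pJT)^{-1/2}.$$

Under $\mathbb P_0$, each client $j$ has an independent random set $G_j$ that contains each index independently with probability $p$. Given these sets, all coordinates of all instances are independent Bernoulli variables. Their mean is $\frac12-\Delta$ on $G_j$ and $\frac12$ elsewhere.

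Let $\mathbb P_h$ be $\mathbb P_0$ conditioned on $h\in G_j$ for every $j$. Let $\mathbb P_{h,j}$ be $\mathbb P_0$ conditioned on $h\in G_j$ for the single client $j$.

Fix $j$ and $t$. Let $I$ be the index played by client $j$ in round $t$, and let $E=\{I\in G_j\}$. We will show that
$$\frac1K\sum_h\mathbb P_h[E]\le\frac12.\tag{11}$$
Under $\mathbb P_h$, this client's expected regret against $h$ in this round is $\Delta(1-\mathbb P_h[E])$. So (11) implies $\mathcal R\ge\Delta MT/2$, which is the claimed bound.

**Step 1: the transcript says little about $h$.** Let $\pi$ denote all messages together with the shared randomness. As usual for communication protocols [21], its density given the streams $\mathcal D_1,\dots,\mathcal D_M$ factorizes as $g_0(\pi)\prod_{j'}g_{j'}(\pi,\mathcal D_{j'})$. By Definition 2, changing $\mathcal D_{j'}$ changes $g_{j'}$ by a factor of at most $e^\varepsilon$.

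For fixed $\pi$, with expectations over the stream only, define
$$F_{j'}=\frac{g_{j'}(\pi,\mathcal D_{j'})}{\mathbb E\,g_{j'}(\pi,\mathcal D_{j'})}\in[e^{-\varepsilon},e^\varepsilon],\qquad R_{h,j'}=\mathbb E[F_{j'}\mid h\in G_{j'}].$$
On transcripts, the likelihood ratios of $\mathbb P_{h,j'}$ and $\mathbb P_h$ with respect to $\mathbb P_0$ are $R_{h,j'}$ and $\prod_{j'}R_{h,j'}$.

The variables $(\mathbb 1\{h\in G_{j'}\}-p)/\sqrt{p(1-p)}$, $h\in[K]$, are orthonormal. Their inner products with $F_{j'}-1$ are $\sqrt{p/(1-p)}\,(R_{h,j'}-1)$. Bessel's inequality, in the spirit of [20], gives
$$\sum_h(R_{h,j'}-1)^2\le\frac{(e^\varepsilon-1)^2}p\le\frac{4\varepsilon^2}p .$$

We have $\mathbb E_0R_{h,j'}=1$, and $-\ln R\le1-R+e(R-1)^2$ for $R\ge1/e$. Writing a superscript $\pi$ for the law of the transcript,
$$\frac1K\sum_h\mathrm{KL}(\mathbb P^\pi_0\,\|\,\mathbb P^\pi_h)=\frac1K\sum_{h,j'}\mathrm{KL}(\mathbb P^\pi_0\,\|\,\mathbb P^\pi_{h,j'})\le\frac{11M\varepsilon^2}{pK}\le0.0055 .$$
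By Pinsker's inequality and the triangle inequality, the average over $h$ of $\mathrm{TV}(\mathbb P^\pi_h,\mathbb P^\pi_{h,j})$ is at most $0.11$.

By the factorization, the conditional law of client $j$'s set, stream and coins given $\pi$ is the same under $\mathbb P_h$ and $\mathbb P_{h,j}$. Therefore
$$\frac1K\sum_h\mathbb P_h[E]\le\frac1K\sum_h\mathbb P_{h,j}[E]+0.11 .$$

**Step 2: one extra good index is hidden among the others.** The mixture $\frac1K\sum_h\mathbb P_{h,j}$ has density $|G_j|/(pK)$ with respect to $\mathbb P_0$. Their total variation distance is at most $1/(2\sqrt{pK})\le0.02$.

**Step 3: the client rarely finds a good index.** Let $\mathbb Q^1_i$ and $\mathbb Q^0_i$ be the laws of client $j$'s view under $\mathbb P_0$, conditioned on $i\in G_j$ and on $i\notin G_j$ respectively. Let $N_i$ count the client's probes of $i$, so that $\sum_iN_i\le JT$. The chain rule gives
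$$\mathrm{KL}(\mathbb Q^0_i\,\|\,\mathbb Q^1_i)\le4\Delta^2\,\mathbb E_{\mathbb Q^0_i}N_i .$$
Since $\int\big(\sqrt{d\mathbb Q^1_i}-\sqrt{d\mathbb Q^0_i}\big)^2$ is at most this divergence,
$$\mathbb Q^1_i[I=i]\le2\,\mathbb Q^0_i[I=i]+8\Delta^2\,\mathbb E_{\mathbb Q^0_i}N_i .$$
Using $\mathbb Q^0_i\le\mathbb P_0/(1-p)$ and summing over $i$,
$$\mathbb P_0[E]=p\sum_i\mathbb Q^1_i[I=i]\le\frac p{1-p}\big(2+8\Delta^2JT\big)\le0.32 .$$

The three steps bound the left side of (11) by $0.11+0.02+0.32<\frac12$. ∎
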